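# LEARNING THE SECOND BEST ON EVERY TRADING GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, for each bipartite trading graph, how well the second-best gains from trade can be learned from samples. Let $\iota$ be the size of a largest induced matching, and let $\nu_q$ be the largest number of vertex-disjoint stars with $q$ leaves. With independent types in $[0,h]$ and $m\ge 0$ samples per agent, the minimax additive error is, up to logarithmic factors,
$$h\cdot\max_{q\ge1}\ \min\{\iota,\nu_q\}\,\min\{1,\sqrt{q/m}\}.$$
In particular, every market with $d$ agents and a perfect matching has sample complexity $\widetilde\Theta(d\iota h^2/\varepsilon^2)$. For double auctions and dense random markets this is nearly linear in $d$, whereas the previous bound was quadratic.

The case $m=0$ extends McAfee's trade reduction to arbitrary graphs. We give a deterministic, prior-free, dominant-strategy mechanism that subsidizes no trade and loses at most $\iota h$ against the first best at every profile. This is optimal up to a constant factor on every graph, even among Bayesian mechanisms that know the prior.

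## 1 INTRODUCTION

A matching market is a bipartite graph $G=(B,S,E)$ whose edges are the buyer–seller pairs able to trade. It has $d$ agents, none isolated, and its largest matching has $r$ edges. Values and costs are private, independent, and lie in $[0,h]$. The *first best* (FB) is the expected gains from trade (GFT) of an efficient matching. Incentives, voluntary participation and budget balance generally put it out of reach (Myerson & Satterthwaite, 1983). The most that a designer who knows the prior can obtain under these constraints is the *second best* (SB).

Anonymous (2027) shows that $\widetilde O(drh^2/\varepsilon^2)$ samples per agent suffice to learn a mechanism within $\varepsilon$ of the second best, and that this is tight on star forests. In a star forest, however, no two sellers compete. At the other extreme lies the double auction, where McAfee (1992) loses a single trade without any data. The worst-case bound is blind to this difference: to reach error $h$ in a balanced double auction it asks for about $d^2$ samples, although none are needed.

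A platform knows its graph, and that graph is rarely a star forest or a complete graph. Competition can evidently replace data, but it has not been known how to measure competition in a general network. We therefore ask: *given a trading graph, how many samples does that market need?*

| Market | Benchmark | Guarantee | Samples per agent |
|---|---|---|---|
| Double auction (McAfee, 1992) | FB, ex post | $\mathrm{FB}-h$ | $0$ |
| Regular bilateral trade (Shi et al., 2026) | SB | $\mathrm{SB}-\varepsilon$ | $\widetilde\Theta(h^2/\varepsilon^2)$ |
| Worst market with given $d,r$ (Anonymous, 2027) | SB | $\mathrm{SB}-\varepsilon$ | $\widetilde\Theta(drh^2/\varepsilon^2)$ |
| **Every graph** (Theorem 1.2) | FB, ex post | $\mathrm{FB}-\iota h$ | $0$ |
| **Every graph** (Theorem 1.1), small $\varepsilon/h$ | SB | $\mathrm{SB}-\varepsilon$ | $\widetilde\Theta(\kappa(G)h^2/\varepsilon^2)$ |

Table 1: Earlier bounds and ours. The parameter $\kappa(G)\le d\iota$ is defined in (1.2).

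### 1.1 Our Contributions

A matching is *induced* if no other edge of $G$ joins two of its endpoints. Let $\iota$ be the maximum size of an induced matching. Let $\nu_q$ be the maximum number of vertex-disjoint $q$-leaf stars in $G$, not necessarily induced. Define
$$k_q:=\min\{\iota,\nu_q\},\qquad \rho_m:=\max_{q\ge1}\,k_q\min\{1,\sqrt{q/m}\},\qquad\rho_0:=\iota .$$
Let $\varepsilon_m(G)$ be the infimum of the additive errors that a learner with $m$ samples per agent can guarantee with probability $2/3$, for all product priors on $G$.

**Theorem 1.1.** *There are universal constants $c,C>0$ such that, for every bipartite graph $G$ with at least two edges and every $m\ge0$,*
$$c\,h\rho_m\ \le\ \varepsilon_m(G)\ \le\ C\,h\rho_m\log^5\big(2d(m+1)\big).$$

The excluded graph is bilateral trade, which the results in Table 1 already cover. Appendix C.1 shows that
$$\tfrac16\min\{\iota,\sqrt{r\iota/m}\}\le\rho_m\le\min\{\iota,\sqrt{d\iota/m}\}.\tag{1.1}$$
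So whenever $r=\Omega(d)$, the sample complexity is $\widetilde\Theta(d\iota h^2/\varepsilon^2)$ for all $\varepsilon$ below a constant multiple of $\iota h$. For an arbitrary graph and $\varepsilon<ch$, it is
$$\widetilde\Theta\big(\kappa(G)h^2/\varepsilon^2\big),\qquad\kappa(G):=\max_q\,qk_q^2.\tag{1.2}$$
The star packings matter in general. One star with $n^2$ leaves together with $n$ separate edges has $\kappa=\Theta(n^2)$ but $d\iota=\Theta(n^3)$.

The upper bound rests on a theorem that involves no distributions.

**Theorem 1.2.** *Every bipartite graph admits a deterministic, prior-free, polynomial-time mechanism that is dominant-strategy incentive compatible and ex-post individually rational, has nonnegative revenue on every trade, and loses at most $\iota h$ GFT against the efficient matching at every profile. Conversely, every graph has a product prior with $\mathrm{FB}-\mathrm{SB}\ge\iota h/120$.*

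Thus the worst-case Myerson–Satterthwaite inefficiency of a network is $\Theta(\iota h)$. Complete graphs have $\iota=1$. So do graphs with nested neighborhoods, as when each buyer accepts all sellers above a personal quality threshold. A union bound shows that almost all graphs with $n$ agents per side have $\iota=O(\log n)$.

**Trade reduction along chains.** The efficient matching splits into at most $\iota$ alternating paths. We sweep each path with a rising price and occasionally remove one seller and one buyer. Many trades may be removed, but each removal loses no more than the price increase that accompanies it. The loss on a path therefore telescopes to at most $h$.

**Localizing information rents.** Estimation error matters only where two mechanisms give an agent different utilities. We show that all nearly efficient score mechanisms give nearly the same utilities, measured at the shadow price of the budget. Otherwise one could raise revenue more cheaply than that price permits. This replaces the trading volume $r$ by $\iota$ in the statistical analysis.

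**The lower bound.** An induced matching creates a deficit and fixes the shadow price. The leaves of a star packing then carry hidden pricing decisions. A covering argument fits both structures into the given graph, whatever its other edges are.

Our results concern markets in which every matching of $G$ is feasible. Anonymous (2027) also allows further downward-closed constraints, which we do not characterize.

### 1.2 Related Work

**Gains from trade and trade reduction.** McAfee's mechanism has been generalized by Gonen et al. (2007) and Dütting et al. (2017), among others. Closest to Theorem 1.2 is the trade reduction of Babaioff et al. (2018) for matching markets. Its guarantee is multiplicative and requires many trading agents with identical neighborhoods, so it is vacuous when all neighborhoods differ. Ours is additive and needs no repeated neighborhoods. With a known prior, Babaioff et al. (2026) obtain a constant fraction of the first best, and the sharp fraction is one half (Bei et al., 2026; Liu et al., 2026). Yenmez (2026) computes the subsidy that exact efficiency requires in a network.

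**Learning in mechanism design.** Variance-sensitive estimates give tight sample bounds for revenue maximization (Guo et al., 2019; Chen et al., 2023). Babaioff et al. (2024) study learning for GFT in small markets, and Shi et al. (2026) learn the bilateral second best. Our starting point is Anonymous (2027). From that paper we take the plan of learning a Lagrangian frontier and calibrating revenue on held-out samples, as well as the use of rare buyers and a revenue-adjusting anchor in the lower bound. Versions of Lemma 2.3 also appear there. Composing an allocation rule with a later elimination stage is a standard device (Aggarwal & Hartline, 2006).

## 2 PRELIMINARIES

### 2.1 Model and Benchmark

Let $A=B\cup S$. Buyer $i$ has value $v_i$, seller $j$ has cost $c_j$, and utilities are quasilinear. A mechanism chooses a matching and transfers. Matched agents are called *winners*. The realized gains $\mathrm{gft}_M$ are the sum of $v_i-c_j$ over the chosen edges, and the realized revenue $\mathrm{rev}_M$ is buyer payments minus seller receipts. Their expectations are $\mathrm{GFT}(M)$ and $\mathrm{Rev}(M)$.

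For a Borel product prior $D$, $\mathrm{SB}(D)$ is the supremum of $\mathrm{GFT}(M)$ over Bayesian incentive-compatible (BIC), interim individually rational (IR) mechanisms with $\mathrm{Rev}(M)\ge0$. Incentive and participation constraints are imposed on all of $[0,h]$.

A learner knows $G$ and $h$ and sees $m$ independent samples from each marginal. It outputs a lottery over deterministic mechanisms that are dominant-strategy incentive compatible (DSIC) and ex-post IR. It *achieves error $\varepsilon$* if its output has $\mathrm{Rev}\ge0$ and $\mathrm{GFT}\ge\mathrm{SB}(D)-\varepsilon$ under $D$.

For the upper bounds we scale to $h=1$ and put $y_i=v_i$ for buyers and $y_j=1-c_j$ for sellers. We write $H_n$ for the $n$th harmonic number.

### 2.2 Known-Distribution Frontier

**Matchings.** Call $X\subseteq A$ *matchable* if $G[X]$ has a perfect matching. For $w\in[0,1]^A$, put
$$w(X):=\sum_{a\in X}w_a-|X|/2,\qquad f(w):=\max_{X\text{ matchable}}w(X).$$
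Thus $y(X)$ is the GFT of $X$. Let $X(w)$ be the maximizer, made unique by numbering the agents and subtracting an infinitesimal multiple of $2^{-a}$ from $w_a$. Let $N(w)$ be a perfect matching of $X(w)$ that depends only on this set. All its edges have positive weight, and raising the weight of a member of $X(w)$ leaves $X(w)$ unchanged.

**Lemma 2.1** (cf. Shapley, 1962). *If $w'\le w$ and the two vectors differ only on one side of the market, then every agent of $X(w')$ on the other side belongs to $X(w)$.*

**Mechanisms on a grid.** Fix an integer $K\ge d$, and let $\Delta=1/K$ and $\mathcal Y=\{0,\Delta,\dots,1\}$. Expectations in Sections 2.2–5 refer to a product law on $\mathcal Y^A$. Let $\mathcal M$ be the finite set of deterministic monotone allocation rules on the grid, with threshold payments. These mechanisms are DSIC and ex-post IR.

For $M\in\mathcal M$, let $\tau_a^M(y_{-a})\in\mathcal Y\cup\{\infty\}$ be the lowest winning type of $a$. Her utility is $u_a^M=(y_a-\tau_a^M)^+$, and a trade $ij$ earns revenue $\tau_i^M+\tau_j^M-1$. Define
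$$\mathrm{Loss}(M):=\mathrm{FB}-\mathrm{GFT}(M),\qquad \mathrm{Def}(M):=\mathbb E\sum_{ij\text{ traded}}(1-\tau_i^M-\tau_j^M)^+,$$
$$\Phi(\lambda):=\max_{M\in\mathcal M}\{\mathrm{GFT}(M)+\lambda\,\mathrm{Rev}(M)\}.$$
Note that $\sum_a\mathbb Eu_a^M=\mathrm{GFT}(M)-\mathrm{Rev}(M)$.

**Scores.** A *score* is a nondecreasing function $s$ on $\mathcal Y$ with $0\le s(y)\le y$. It *jumps* at $t$ if $s(t-\Delta)<s(t)$, and by convention at $\infty$. A *score mechanism* selects $N(s(y))$, where $s(y)=(s_a(y_a))_a$. It belongs to $\mathcal M$, and each of its thresholds is a jump. Identity scores give the efficient mechanism $M^0$, whose utilities we denote by $u_a^0$.

For a law $F$ on $\mathcal Y$, a score $s$ and $\theta\in[0,1]$, let
$$e_{F,s}(t):=\mathbb E_{Y\sim F}\big[(Y-s(Y))\mathbf 1\{Y\ge t\}-\theta(Y-t)^+\big].$$

**Lemma 2.2** (ironing; cf. Myerson, 1981). *Every law $F$ has a score $s$, called its $\theta$-score, such that $e_{F,s}(t)\le0$ for all $t\in\mathcal Y\cup\{\infty\}$, with equality at the jumps of $s$.*

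Let $F_a$ be the law of $y_a$. For any scores, and any $M\in\mathcal M$ with winner set $X_M$, conditioning on $y_{-a}$ gives
$$(1-\theta)\mathrm{GFT}(M)+\theta\,\mathrm{Rev}(M)=\mathbb E\big[s(y)(X_M)\big]+\sum_a\mathbb E\,e_{F_a,s_a}(\tau_a^M).\tag{2.1}$$
Hence the mechanism that uses the true $\theta$-scores maximizes the left side, with value $\mathbb Ef(s(y))$. For $\theta=\lambda/(1+\lambda)$ it attains $\Phi(\lambda)$.

**Lemma 2.3.** *(a) Some $M\in\mathcal M$ has $\mathrm{Rev}(M)\ge\mathrm{FB}/(1+H_K)^2$.*

*(b) If the grid law is obtained from a product law $D$ by rounding each $y_a$ down, then $\mathrm{SB}(D)\le\Phi(\lambda)+2(1+\lambda)d\Delta$ for all $\lambda\ge0$.*

Appendix A proves these lemmas.

## 3 TRADE REDUCTION ALONG CHAINS

We first construct the mechanism of Theorem 1.2, which needs neither a prior nor a grid. We then use it to control the deficits and utilities of score mechanisms.

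**Chains.** Let $X=X(w)$, where $w=y$ or, more generally, $w=s(y)$. Every matchable $X'\subseteq X$ satisfies $y(X)-y(X')\ge w(X)-w(X')\ge0$.

Form a digraph whose vertices are the edges of $N(w)$, with an arc from $ij$ to $i'j'$ whenever $ij'\in E$. Its independent sets are induced matchings of $G$. The theorem of Gallai & Milgram (1960) states that the vertices of a digraph with independence number $\alpha$ can be partitioned into at most $\alpha$ directed paths. Its standard inductive proof finds such a partition in polynomial time, without computing $\alpha$.

Fix such a partition as a function of $X$ alone, and call its at most $\iota$ paths *chains*. Number the pairs of a chain $1,\dots,n$, so that buyer $l$ is adjacent to seller $l$ and, if $l<n$, to seller $l+1$. For $k\le l$ we can delete seller $k$ and buyer $l$, and match buyers $k,\dots,l-1$ to sellers $k+1,\dots,l$. This cannot increase GFT, so
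$$c_k\le v_l\qquad\text{whenever }k\le l.\tag{3.1}$$

The following procedure is applied to each chain. It attaches a price *label* to every surviving agent.

> **Algorithm 1** CHAIN REDUCTION
>
> Set $t=0$ and $k=1$. While $k\le n$, perform one round:
>
> 1. Scan sellers $k,k+1,\dots$ for the first seller $\sigma$ with $c_\sigma>t$. If there is none, pairs $k,\dots,n$ trade with label $t$, and the procedure stops.
> 2. Pairs $k,\dots,\sigma-1$ trade with label $t$.
> 3. Let $\beta$ be the first minimizer of $v_l$ over $l\ge\sigma$. Remove seller $\sigma$ and buyer $\beta$, and set $t=v_\beta$.
> 4. For $\sigma\le l<\beta$, buyer $l$ trades with seller $l+1$ with label $t$. Set $k=\beta+1$.
>
> Payments are the thresholds of the whole rule, including the selection of $X$.

**Algorithm analysis.** Every label is *acceptable*: it is at most the buyer's value and at least the seller's cost. Indeed, all buyers not yet processed have value at least $t$, by the choice of $\beta$. The sellers in steps 1 and 2 passed the scan, and those in step 4 have cost at most $v_\beta$ by (3.1).

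The rule is also *stable*: if a winner raises her value or lowers her cost, neither the final matching nor any label changes. The set $X$, and hence the chains, stay the same. A surviving seller passes every scan that reaches her, and still does at a lower cost. A surviving buyer is never the selected minimizer, and raising her value changes neither the minimizer nor the minimum.

Stability implies monotonicity, so threshold payments are DSIC and ex-post IR. It also implies that, with the other reports fixed, an agent has the same label at all her winning reports. That label is acceptable at each of them. Consequently a buyer pays at least her label and a seller receives at most hers. Partners have equal labels, so no trade runs a deficit.

Finally, a round that raises the label from $t$ to $t'$ loses $v_\beta-c_\sigma\le t'-t$. The loss on each chain is therefore at most $1$. Taking $w=y$ proves the first half of Theorem 1.2. The converse is proved in Section 6.

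**The price of revenue.** Return to a product law on the grid, with $\mathrm{FB}>0$. Define
$$\mu:=\min_{M\in\mathcal M:\ \mathrm{Rev}(M)>0}\frac{\mathrm{Loss}(M)+\min\{\iota,\mathrm{FB}\}}{\mathrm{Rev}(M)}.$$
Lemma 2.3(a) gives $0<\mu\le2(1+H_K)^2$. By definition,
$$\Phi(\mu)=\mathrm{FB}+\min\{\iota,\mathrm{FB}\},\qquad \mu\,\mathrm{Rev}(M)\le\mathrm{Loss}(M)+\iota\quad\text{for all }M\in\mathcal M.\tag{3.2}$$

If many trades run a deficit, their chains contain wide gaps between costs and values. A few extra removals turn those gaps into revenue, which (3.2) limits.

**Lemma 3.1.** *Every score mechanism $M$ satisfies $\mu\,\mathrm{Def}(M)\le O(\log^2K)\,(\mathrm{Loss}(M)+\iota)$.*

The next lemma is the main structural step. The absolute value is inside both the sum and the expectation, so gains and losses cannot cancel across agents or profiles.

**Lemma 3.2** (Localization of rents). *Every score mechanism $M$ satisfies*
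$$\mu\sum_a\mathbb E\,|u_a^M-u_a^0|\le O(\log^2K)\,(\mathrm{Loss}(M)+\iota).$$

Both are proved in Appendix B.

## 4 LEARNING THE LAGRANGIAN FRONTIER

Fix a failure probability $\gamma\in(0,1)$. For a large constant $C_1$, set
$$K:=dm,\qquad\Gamma:=C_1\log\big(2d(m+1)/\gamma\big),\qquad\eta:=\rho_m/\iota .$$
In this section $\Gamma^2\eta$ is assumed to be below a small universal constant. Otherwise Algorithm 1 is already accurate enough. Since $\eta\ge\min\{1,1/\sqrt m\}$, the assumption forces $m\ge2$.

Round the samples down to the grid. Use $\lfloor m/2\rfloor$ per agent for training and as many for validation. For any $O(K^3)$ random variables $g\in[0,1]$, with empirical means $\widehat{\mathbb E}g$ on one of these samples, Bernstein's inequality gives, with probability at least $1-\gamma/2$,
$$|\mathbb Eg-\widehat{\mathbb E}g|\le\alpha\min\{\mathbb Eg,\widehat{\mathbb E}g\}+\frac{\Gamma}{\alpha m}\qquad\text{for all these }g\text{ and all }\alpha\in(0,1].\tag{4.1}$$
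The *training event* is that (4.1) holds for the indicator of every grid interval of every agent. Let $M_\lambda$ be the score mechanism that uses the $\theta$-scores of the empirical training marginals, with $\theta=\lambda/(1+\lambda)$.

**From rents to stars.** An agent's contribution to the estimation error will be bounded in terms of
$$\psi(z):=\min\{z,\sqrt{z/m}\},$$
at a number $z_a$ no larger than the sum of her winning probabilities in two mechanisms. Lemma 3.2 controls $\sum_az_a$. Star packings control how thinly this total can be spread over the agents.

**Lemma 4.1.** *If $0\le z_a\le2\Pr[a\text{ is matched}]$ for all $a$ under some random matching, then*
$$\sum_a\psi(z_a)\le O(\Gamma^2\eta)\Big(\iota+\sum_az_a\Big).$$

Together, the two lemmas give an error bound proportional to the efficiency loss.

**Lemma 4.2.** *Suppose $\mathrm{FB}>0$. On the training event, for every $\lambda\in[0,2\mu]$ and every score mechanism $M$,*
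$$\mathrm{Loss}(M_\lambda)-\lambda\mathrm{Rev}(M_\lambda)\le\mathrm{Loss}(M)-\lambda\mathrm{Rev}(M)+O(\Gamma^5\eta)\big(\mathrm{Loss}(M)+\mathrm{Loss}(M_\lambda)+\iota\big).$$

The proofs are in Appendix C.

## 5 FROM THE LEARNED FRONTIER TO THE SECOND BEST

The learner does not know $\mu$. It tries a grid of multipliers and lets a linear program choose a mixture. Group the validation samples into independent profiles, and write $\widehat{\mathbb E}$ for the average over them. Put $\xi:=C_2\Gamma^5\eta$ for a large constant $C_2$.

> **Algorithm 2** GRAPH-DEPENDENT LEARNER
>
> 1. If $\xi>1/2$, return the mechanism of Theorem 1.2.
> 2. Take as candidates the no-trade mechanism and all $M_\lambda$ with $\lambda\in\Delta\mathbb Z\cap[0,4(1+H_K)^2]$.
> 3. Set $R_M=0$ for no trade. For the other candidates set $R_M=\widehat{\mathbb E}\,\mathrm{rev}_M-\eta\,\widehat{\mathbb E}|\mathrm{rev}_M|-72\Gamma\rho_m$.
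> 4. Find a lottery $\pi$ over the candidates that maximizes $\sum_M\pi_M\widehat{\mathbb E}\,\mathrm{gft}_M$ subject to $\sum_M\pi_MR_M\ge0$.
> 5. Return $\pi$, with each candidate applied to the reports $y_a$ rounded down to the grid.

**Computational complexity.** Given $\iota$ and $\rho_m$, which do not depend on the data, Algorithm 2 runs in time polynomial in $d$ and $m$.

**Algorithm analysis.** Realized revenue can be as large as $r$ in absolute value. Lemma 3.1 and (3.2) bound its expected absolute value, which makes the margin in step 3 affordable. Lemma 4.2 then bounds the dual of the linear program at all multipliers up to $(1+\xi)\mu$. At that multiplier some candidate already has $R_M\ge0$, so larger ones are irrelevant. Appendix D gives the details.

**Theorem 5.1** (Upper bound). *For every graph and every Borel product prior on $[0,h]^A$, Algorithm 2 outputs a lottery over DSIC, ex-post IR mechanisms. With probability at least $1-\gamma$ it achieves error $O(\Gamma^5h\rho_m)$.*

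## 6 THE LOWER BOUND

We need an induced matching and a family of buyers that interact only in a controlled way. Replacing every type $x$ by $h-x$ exchanges the roles of buyers and sellers, so we may swap the two sides freely.

**Lemma 6.1.** *Let $k_q\ge1$, and exclude the case $q=\iota=1$. After possibly swapping the sides, there are an induced matching $I$ and a set $U$ of buyers outside $I$ with*
$$qk_q/8\le|U|\le2q|I|.$$
*Each buyer of $U$ has an adjacent seller as her host, no seller hosts more than $q$ buyers, and one of the following holds:*

*(A) every host belongs to $I$;*

*(B) no buyer of $U$ is adjacent to a seller of $I$.*

**Market construction.** Scale to $h=10$. Let $o=0$ in case (A) and $o=5$ in case (B). Put $p=1/(200q)$ and fix $\delta\in(0,1/2]$. For $\zeta\in\{\pm1\}^U$, define $D_\zeta$ as follows.

- On each edge of $I$, called an *anchor*, the value is uniform on $\{1,5\}$ and the cost is uniform on $\{0,4\}$.
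- Each *rare* buyer $i\in U$ has value $o+1$ with probability $p$, value $o+5$ with probability $p(1-\zeta_i\delta)$, and value $0$ otherwise.
- In case (B), every host has cost $5$.
- All other buyers have value $0$, and all other sellers have cost $10$.

We use the standard characterization for finite product priors (Brustle et al., 2017; Bei et al., 2026, Lemma 3.2). The virtual value at a support point $v$ is $v-(v^+-v)\Pr[V>v]/\Pr[V=v]$, where $v^+$ is the next support point. At the top of the support it is $v$. Virtual costs are symmetric. The revenue of a BIC, interim-IR mechanism is at most its expected virtual GFT. Equality is attainable for every allocation rule with monotone interim winning probabilities.

Give each type the *weight* $\frac34(\text{type})+\frac14(\text{virtual type})$:

| Agent | Types | Virtual types | Weights |
|---|---|---|---|
| Anchor buyer | $1,\ 5$ | $-3,\ 5$ | $0,\ 5$ |
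| Anchor seller | $0,\ 4$ | $0,\ 8$ | $0,\ 5$ |
| Rare buyer | $o+1,\ o+5$ | $o-3+4\zeta_i\delta,\ o+5$ | $o+\zeta_i\delta,\ o+5$ |

A rare buyer with value $0$ has negative weight. An agent with a deterministic type has that type as weight. The weight of an edge is the buyer's weight minus the seller's. Let $W^*$ be the maximum weight of a matching, and let $W_M$ be the weight of the matching chosen by $M$. Every BIC, interim-IR mechanism with nonnegative expected revenue satisfies
$$\tfrac34\mathrm{GFT}(M)\le\mathbb EW_M\le\mathbb EW^*.\tag{6.1}$$

Take for a moment $\iota$ anchors and no rare buyers or hosts. Then $\mathrm{FB}=7\iota/4$ and $\mathbb EW^*=5\iota/4$, so $\mathrm{FB}-\mathrm{SB}\ge\iota/12=\iota h/120$. This completes the proof of Theorem 1.2.

With rare buyers present, the zero-weight anchor trades can absorb all the revenue. This makes (6.1) tight.

**Lemma 6.2.** *For every $\zeta$, $\frac34\mathrm{SB}(D_\zeta)=\mathbb EW^*$.*

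A good mechanism must therefore nearly maximize weight. When a rare buyer has value $o+1$ and her host is available at cost $o$, this means serving her exactly when $\zeta_i=+1$. The samples cannot reliably reveal that sign if $\delta$ is a small multiple of $\min\{1,\sqrt{q/m}\}$.

**Theorem 6.3** (Lower bound). *On every graph with at least two edges, $\varepsilon_m(G)=\Omega(h\rho_m)$. This holds even if the output need only be BIC and interim IR, and only when the learner succeeds.*

The proofs are in Appendix E. Theorems 5.1 and 6.3 together give Theorem 1.1.

## REFERENCES

G. Aggarwal and J. Hartline. Knapsack auctions. *SODA*, 2006.

Anonymous. Learning second-best mechanism in matching markets. Submitted to *ICLR*, 2027.

M. Babaioff, Y. Cai, Y. Gonczarowski, and M. Zhao. The best of both worlds: Asymptotically efficient mechanisms with a guarantee on the expected gains-from-trade. *EC*, 2018.

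M. Babaioff, A. Frey, and N. Nisan. Learning to maximize gains from trade in small markets. *EC*, 2024.

M. Babaioff, A. Rubinstein, X. Tan, and K. Wang. Approximating gains-from-trade in matching markets. *STOC*, 2026.

X. Bei, B. Li, W. Wu, and S. Zhou. Second-best gains from trade in matching markets. arXiv:2609.18724, 2026.

J. Brustle, Y. Cai, F. Wu, and M. Zhao. Approximating gains from trade in two-sided markets via simple mechanisms. *EC*, 2017.

Z. Chen, Z. Huang, D. Majdi, and Z. Yan. Strong revenue (non-)monotonicity of single-parameter auctions. *EC*, 2023.

P. Dütting, I. Talgam-Cohen, and T. Roughgarden. Modularity and greed in double auctions. *Games and Economic Behavior*, 105, 2017.

T. Gallai and A. N. Milgram. Verallgemeinerung eines graphentheoretischen Satzes von Rédei. *Acta Sci. Math. (Szeged)*, 21, 1960.

M. Gonen, R. Gonen, and E. Pavlov. Generalized trade reduction mechanisms. *EC*, 2007.

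C. Guo, Z. Huang, and X. Zhang. Settling the sample complexity of single-parameter revenue maximization. *STOC*, 2019.

Z. Liu, Y. Qin, and Z. Wang. From bilateral trade to matching markets: Sharp gains from trade. arXiv:2609.30702, 2026.

R. P. McAfee. A dominant strategy double auction. *Journal of Economic Theory*, 56, 1992.

R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6, 1981.

R. Myerson and M. Satterthwaite. Efficient mechanisms for bilateral trading. *Journal of Economic Theory*, 29, 1983.

L. Shapley. Complements and substitutes in the optimal assignment problem. *Naval Research Logistics Quarterly*, 9, 1962.

Q. Shi, S. Liu, and Z. Wan. Sample complexity of the second-best bilateral trade. arXiv:2608.25303, 2026.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

M. B. Yenmez. Self-financing efficient trade in networks. arXiv:2612.36011, 2026.

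## A PROOFS FOR SECTION 2

### A.1 Proof of Lemma 2.1

Use the perturbed weights, and suppose $w$ and $w'$ differ only on buyers. Let $j\in X(w')\setminus X(w)$ be a seller. The path of $N(w)\triangle N(w')$ that starts at $j$ ends either at a seller $j'\in X(w)\setminus X(w')$ or at a buyer $i\in X(w')\setminus X(w)$.

Switching $N(w)$ along this path changes its weight by $w_j-w_{j'}$ or by $w_j+w_i-1$, respectively. This change is negative, since $X(w)$ is the unique maximizer. The same expression in $w'$ is positive, since $X(w')$ is the unique maximizer for $w'$. But the expression is at least as large in $w$ as in $w'$, a contradiction. ∎

### A.2 Proof of Lemma 2.2

On the support of $F$, put $\varphi(y)=y-\theta(y^+-y)\Pr[Y>y]/\Pr[Y=y]$. Here $y^+$ is the next support point, and $\varphi(y)=y$ at the top. For $t$ in the support,
$$\mathbb E[(Y-\varphi(Y))\mathbf 1\{Y\ge t\}]=\theta\,\mathbb E(Y-t)^+.$$

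Let $\bar\varphi$ be the ironing of $\varphi$, that is, its $F$-weighted isotonic regression. Its weighted upper-tail sums dominate those of $\varphi$, with equality at the start of each maximal constant block. Isotonic regression preserves pointwise order and fixes the identity, so $\bar\varphi(y)\le y$.

Let $s=\bar\varphi^+$ on the support. Elsewhere let $s$ take its value at the preceding support point, or $0$ if there is none. Then $e_{F,s}\le0$ on the support. Any other $t$ has $e_{F,s}(t)\le e_{F,s}(t')$, where $t'$ is the next support point or $\infty$. A finite jump $t$ of $s$ starts a block, and $s=\bar\varphi$ on the support from $t$ on. Hence $e_{F,s}(t)=0$. ∎

### A.3 Proof of Lemma 2.3

**(a)** Use the true $1$-scores. By (2.1), the maximum revenue is $\mathbb Ef(s(y))$. We claim that, for any fixed seller weights $w_S\in[0,1]^S$,
$$\mathbb Ef(s_B(y_B),w_S)\ge\mathbb Ef(y_B,w_S)/(1+H_K).\tag{A.1}$$
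Condition on all buyers except $i$. Buyer $i$ is matched in $N(y_B,w_S)$ exactly when $y_i\ge\tau$, for some $\tau$, and always to the same seller $j$. Suppose $\tau$ is finite. Put $c=1-w_j<\tau$ and $T(t)=\Pr[y_i\ge t]$. Let the grid point $t^*\ge\tau$ maximize $(t-c)T(t)$, with maximum $P$. The expected weight of $i$'s edge is
$$(\tau-c)T(\tau)+\sum_{l=1}^K\Delta\,T(\tau+l\Delta)\le(1+H_K)P.$$
Keep this edge only if $y_i\ge t^*$. Lemma 2.2 gives $\mathbb E[s_i(y_i)\mathbf 1\{y_i\ge t^*\}]\ge t^*T(t^*)$, so the kept edge has expected score weight at least $P$. The kept edges form a matching, which proves (A.1).

Now apply (A.1) with $w_S=y_S$, and then its mirror image with the buyer weights fixed at $s_B(y_B)$.

**(b)** Write $\lfloor\cdot\rfloor$ for rounding down to the grid. Use the $\theta$-scores of the rounded law, with $\theta=\lambda/(1+\lambda)$. For a nonempty upper set $J\subseteq[0,1]$ with infimum $t$, Lemma 2.2 gives
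$$\mathbb E[(y_a-s_a(\lfloor y_a\rfloor))\mathbf 1_J(y_a)]\le\Delta+\theta\,\mathbb E(\lfloor y_a\rfloor-\lfloor t\rfloor)^+\le2\Delta+\theta\,\mathbb E(y_a-t)^+.$$
In a BIC, interim-IR mechanism, the interim winning probability $\bar x_a$ is nondecreasing, and interim utility is at least $\int_0^{y_a}\bar x_a$. Integrate the display over the upper sets $\{\bar x_a>z\}$, $z\in[0,1]$, and sum over the agents. Under $D$ this yields
$$(1-\theta)\mathrm{GFT}+\theta\,\mathrm{Rev}\le\mathbb Ef(s(\lfloor y\rfloor))+2d\Delta=(1-\theta)\Phi(\lambda)+2d\Delta.$$
Use $\mathrm{Rev}\ge0$ and divide by $1-\theta$. ∎

## B PROOFS FOR SECTION 3

### B.1 Proof of Lemma 3.1

**Gaps.** On a chain of $M$, let
$$C_l=\max_{k\le l}c_k,\qquad V_l=\min_{k\ge l}v_k,\qquad g_l=V_l-C_l\ge0.$$
The chain is the same at every winning report of buyer $l$, and (3.1) holds at each of them. So she pays at least $C_l$ in $M$. Likewise, seller $l$ receives at most $V_l$. Hence $\mathrm{Def}(M)\le\mathbb E\sum_lg_l$, where the sum runs over all indices of all chains.

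Run Algorithm 1 on the chain. Let $t_z$ be the label at the end of round $z$. Put $t_{-1}=t_0=0$, and put $t_z=1$ instead if round $z$ stops in step 1. An index $l$ processed in round $z$ has $V_l\le t_z$. It also has $C_l\ge t_{z-2}$, because for $z\ge2$ the seller removed in round $z-1$ has cost above $t_{z-2}$. Therefore
$$\sum_z\ \max_{l\text{ in round }z}g_l\le\sum_z(t_z-t_{z-2})\le2.\tag{B.1}$$

**Cuts.** Consider a sequence of $n'$ executed trades with a common label $t$, in which each buyer is adjacent to the next seller. *Cutting* it at position $k$ means the following.

- Remove the seller of highest cost $C$ among positions $1,\dots,k$ and the buyer of lowest value $V$ among positions $k,\dots,n'$. Break ties by position.
- Rematch the agents in between, as in the derivation of (3.1).
- Give label $C$ to the other sellers in positions $1,\dots,k$, and label $V$ to the other buyers in positions $k,\dots,n'$.

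The new labels are acceptable, and improving a survivor's report changes nothing. Since $C\le t\le V$, the cut loses $V-C$ in GFT. It raises the total of buyer labels minus seller labels by
$$(k-1)(t-C)+(n'-k)(V-t)\ge\ell\,(V-C),$$
where $\ell=\min\{k-1,n'-k\}$ is the *leverage* of the cut.

We attach a leverage $\ell_l$ to each index $l$ of a round.

- If pair $l$ trades in step 1 or 2, consider the cut, at pair $l$, of the sequence of trades made in that step.
- If $\sigma<l\le\beta$, take the trades (buyer $k$, seller $k+1$) in the order $k=l-1,\dots,\sigma$. Consider the cut at position $\lceil(l-\sigma)/2\rceil$, whose leverage is $\lceil(l-\sigma)/2\rceil-1$. All these sellers have cost at most $C_l$, and all these buyers have value at least $v_\beta=V_l$.
- The index $\sigma$ gets leverage $0$ and no cut.

In the first two cases the cut has $V-C\ge g_l$. Within a round, each value of the leverage occurs at most five times.

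**Low leverage.** At most $5(2/\mu+1)$ indices per round have $\ell_l<2/\mu$. By (B.1), their gaps total at most $10(2/\mu+1)\iota$ over all chains.

**High leverage.** Run $M$, then Algorithm 1, and then make at most one cut per round. Choose the cut of an index $l$ with $\ell_l\ge2/\mu$ with probability $1/(5H_r\ell_l)$. These probabilities sum to at most one in each round. Draw the randomness before the reports. Each realization is then a stable rule with acceptable labels. It lies in $\mathcal M$, and its revenue is at least its buyer labels minus its seller labels.

Let $P$ be the expected sum of $\ell\,(V-C)$ over the cuts made. The expected revenue is at least $P$, and the expected loss is at most $\mathrm{Loss}(M)+\iota+\mu P/2$. Averaging (3.2) gives $\mu P\le2\,\mathrm{Loss}(M)+4\iota$. The high-leverage gaps have expected sum at most $5H_rP$. Altogether,
$$\mu\,\mathrm{Def}(M)\le5H_r\big(2\,\mathrm{Loss}(M)+4\iota\big)+10(2+\mu)\iota .$$
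The lemma follows from $\mu=O(\log^2K)$. ∎

### B.2 Proof of Lemma 3.2

Let $M$ have scores $s$ and utilities $u_a$. The signed sum of the differences satisfies
$$\sum_a\mathbb E(u_a^0-u_a)=\mathrm{Loss}(M)+\mathrm{Rev}(M)-\mathrm{Rev}(M^0)\le\mathrm{Loss}(M)+\mathrm{Rev}(M)+\mathrm{Def}(M^0).$$
After multiplication by $\mu$, this obeys the required bound, by (3.2) and Lemma 3.1. Since $|x|=-x+2x^+$, it remains to bound $\mu\sum_a\mathbb E(u_a-u_a^0)^+$. By symmetry we treat only the buyers.

**Step 1: scoring one side.** Let $M^B$ use the scores $s$ for buyers and identity scores for sellers, and let $u^B$ be its utilities. Write $X,X^B,X^0$ for the winner sets of $M,M^B,M^0$. At every profile, Lemma 2.1 gives
$$X\cap B\subseteq X^B,\qquad X^B\cap S\subseteq X^0.\tag{B.2}$$
Hence $u_i\le u_i^B$ for buyers and $u_j^B\le u_j^0$ for sellers. With $w=(s_B(y_B),y_S)$, we also have
$$y(X^B)=w(X^B)+\sum_{i\in X^B\cap B}(y_i-w_i)\ge w(X)+\sum_{i\in X\cap B}(y_i-w_i)=y(X).$$
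So $\mathrm{Loss}(M^B)\le\mathrm{Loss}(M)$.

**Step 2: charging buyers' gains to sellers.** Duality for bipartite matching gives numbers $b_a\ge0$ with $\sum_ab_a=f(y)$ and $b_i+b_j\ge y_i+y_j-1$ on every edge. Matchings that omit $a$ have weight at most $f(y)-b_a$. So if $b_a>0$, agent $a$ wins in $M^0$ at every type above $y_a-b_a$. In all cases $u_a^0\ge b_a-\Delta$, and hence
$$u_i^0+u_j^0\ge y_i+y_j-1-2\Delta\qquad(ij\in E).$$
If $M^B$ trades $ij$ with thresholds $\tau_i,\tau_j$, then $u_i^B+u_j^B=y_i+y_j-\tau_i-\tau_j$. Subtracting gives
$$(u_i^B-u_i^0)^+\le(u_j^0-u_j^B)+(1-\tau_i-\tau_j)^++2\Delta .$$
Put $Z=\sum_{j\in S}\mathbb E(u_j^0-u_j^B)$. Sum over the trades, and use $u_j^0\ge u_j^B$ and $2r\Delta\le1$:
$$\sum_{i\in B}\mathbb E(u_i-u_i^0)^+\le Z+\mathrm{Def}(M^B)+1.\tag{B.3}$$

**Step 3: bounding the sellers' losses.** Consider the symmetric difference of the matchings of $M^0$ and $M^B$. By (B.2), every seller at the end of a path lies in $X^0\setminus X^B$. By parity, the other end of such a path is a buyer in $X^0\setminus X^B$. Let $R$ be the set of ends of these paths.

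Switching along them shows that both $X':=X^0\setminus R$ and $X^B\cup R$ are matchable. Their GFTs add up to $y(X^0)+y(X^B)$, and $X^0$ is efficient. Consequently
$$y(X')\ge y(X^B),\qquad X'\cap B\subseteq X^0,\qquad X'\cap S=X^B\cap S.$$

The rule $X'$ need not be monotone. We use it only as a feasible solution of a matching problem. Let $\theta=\mu/(1+\mu)$, and let $s^*$ be the true $\theta$-scores. Since $y_a-s_a^*(y_a)\ge0$, Lemma 2.2 bounds $\mathbb E[(y_a-s_a^*(y_a))\mathbf 1\{a\in X'\}]$ by $\theta\,\mathbb Eu_a^0$ for a buyer and by $\theta\,\mathbb Eu_a^B$ for a seller. Using (3.2),
$$(1-\theta)(\mathrm{FB}+\iota)\ge(1-\theta)\Phi(\mu)=\mathbb Ef(s^*(y))\ge\mathbb E[s^*(y)(X')]\ge\mathrm{FB}-\mathrm{Loss}(M)-\theta\sum_a\mathbb Eu_a^0+\theta Z.$$
Substitute $\sum_a\mathbb Eu_a^0\le\mathrm{FB}+\mathrm{Def}(M^0)$. The terms in $\mathrm{FB}$ cancel, and multiplying by $1+\mu$ leaves
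$$\mu Z\le(1+\mu)(\mathrm{Loss}(M)+\iota)+\mu\,\mathrm{Def}(M^0).$$
Combine this with (B.3), and apply Lemma 3.1 to $M^0$ and $M^B$. ∎

## C PROOFS FOR SECTION 4

### C.1 Star Packings and Lemma 4.1

**Claim.** *Suppose $1\le n\le q\iota$ agents on one side are assigned to neighbors, with at most $q$ assigned to each neighbor. Then $G$ contains a family of at most $\iota$ disjoint stars with at least $n/2$ leaves in total, each having between $n/(2\iota)$ and $q$ leaves.*

*Proof.* Build the stars one at a time. Let $R$ be the given agents that are not yet leaves. We maintain that each of them is assigned to a vertex not yet used as a center.

Suppose $|R|>n/2$. Take an inclusion-minimal set of unused vertices on the other side that dominates $R$. Each member has a neighbor in $R$ adjacent to no other member. These edges form an induced matching, so the set has at most $\iota$ members. One of them thus has at least $\lceil n/(2\iota)\rceil$ neighbors in $R$. Make it a center. Give it all agents of $R$ assigned to it, and add further neighbors from $R$ if needed to reach $\lceil n/(2\iota)\rceil\le q$ leaves. After at most $\iota$ steps, $|R|\le n/2$. ∎

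**Proof of (1.1).** The upper bound follows from $k_q\le\iota$ and $qk_q\le d$. For the lower bound, apply the claim to a maximum matching, with $q=\lceil r/\iota\rceil\le2r/\iota$. It gives at least $\iota/4$ stars with at least $r/(2\iota)$ leaves each. ∎

**Proof of Lemma 4.1.** Since $\psi(2z)\le2\psi(z)$, we may assume $z_a\le\Pr[a\text{ is matched}]$.

Consider $n\le q\iota$ agents on one side, all with $z_a\ge1/q$. Any $n'$ of them have at least $n'/q$ neighbors, so Hall's theorem supplies the assignment in the claim. Let the resulting stars have $q_1\ge q_2\ge\cdots$ leaves. Then $l\le k_{q_l}$ and $q_l\le q$, so
$$l\,q_l\,\psi(1/q)\le k_{q_l}\,q_l\,\psi(1/q_l)\le\rho_m.$$
Dividing by $l$ and summing gives $n\,\psi(1/q)\le2H_\iota\rho_m$.

Agents with $z_a<1/(dm)$ contribute at most $1/m\le\rho_m$ in total. Sort the others by side and by the power of two $q$ with $z_a\in[1/q,2/q)$. This gives $O(\Gamma)$ classes. Each class splits into at most $1+\sum_az_a/\iota$ groups of size at most $q\iota$, and each group contributes at most $4H_\iota\rho_m$. ∎

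### C.2 Proof of Lemma 4.2

Let $s$ be the scores of $M_\lambda$, and let $e_a=e_{F_a,s_a}$. Since $M_\lambda$ maximizes score weight at every profile, (2.1) gives
$$[\mathrm{Loss}-\lambda\mathrm{Rev}](M_\lambda)-[\mathrm{Loss}-\lambda\mathrm{Rev}](M)\le(1+\lambda)\sum_aE_a,\qquad E_a:=\mathbb E\big[e_a(\tau_a^M)-e_a(\tau_a^{M_\lambda})\big].\tag{C.1}$$

**One agent.** A nonnegative function on the grid is a nonnegative combination of interval indicators. The coefficients can be chosen to sum to its upward variation, counted from an initial value $0$. So on the training event, (4.1) holds for every nonnegative function of $y_a$ with upward variation at most $1$, even one that depends on the sample.

Fix $y_{-a}$, and put $t=\tau_a^M$ and $t'=\tau_a^{M_\lambda}$. Define
$$g_1(y)=(y-s_a(y))\,\mathbf 1\{\min(t,t')\le y<\max(t,t')\},\qquad g_2(y)=\theta\,\big|(y-t)^+-(y-t')^+\big|.$$
Both are nonnegative with upward variation at most $1$. We have $e_a(t)-e_a(t')=\pm\mathbb E(g_1-g_2)$, with the plus sign when $t<t'$. The empirical version of this difference is nonpositive by Lemma 2.2, because $t'$ is a jump of $s_a$.

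Fix $\alpha\in(0,1]$ and let $b=\Gamma/(\alpha m)$.

- If $t<t'$, then $\widehat{\mathbb E}g_1\le\widehat{\mathbb E}g_2$, and two uses of (4.1) give $\mathbb Eg_1\le(1+\alpha)^2\mathbb Eg_2+3b$.
- If $t>t'$, then $\widehat{\mathbb E}g_1\ge\widehat{\mathbb E}g_2$, and similarly $\mathbb Eg_1\ge(1-\alpha)^2\mathbb Eg_2-2b$.

In all cases $e_a(t)-e_a(t')\le3\alpha\,\mathbb Eg_2+3b$. Averaging over $y_{-a}$,
$$E_a\le3\alpha V_a+\frac{3\Gamma}{\alpha m},\qquad V_a:=\theta\,\mathbb E\,|u_a^M-u_a^{M_\lambda}|.$$

Let $x_a$ be the sum of $a$'s winning probabilities in $M$ and $M_\lambda$. Then $V_a\le x_a$. Also $E_a\le x_a$, because $|e_a(t)|\le\Pr[y_a\ge t]$. Choosing $\alpha=1/\sqrt{\max\{mV_a,1\}}$ now yields
$$E_a\le6\Gamma\,\psi(z_a),\qquad z_a:=\min\{x_a,\max\{V_a,1/m\}\}.$$

**Summing over agents.** Let $z_a'=\min\{x_a,1/m\}$, so that $\psi(z_a')=z_a'$. Lemma 4.1 gives $\sum_az_a'\le O(\Gamma^2\eta)(\iota+\sum_az_a')$. Since $\Gamma^2\eta$ is small, $\sum_az_a'\le\iota$. As $z_a\le V_a+z_a'$, a second use of Lemma 4.1 gives
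$$\sum_aE_a\le O(\Gamma^3\eta)\Big(\iota+\sum_aV_a\Big).$$
Finally, $1+\lambda=O(\Gamma^2)$ and $(1+\lambda)\theta=\lambda\le2\mu$. Lemma 3.2 and the triangle inequality through $u^0$ give
$$(1+\lambda)\sum_aV_a\le O(\Gamma^2)\big(\mathrm{Loss}(M)+\mathrm{Loss}(M_\lambda)+\iota\big).$$
Substitute into (C.1). ∎

## D PROOF OF THEOREM 5.1

If $\xi>1/2$, Theorem 1.2 gives error at most $\iota=O(\Gamma^5\rho_m)$. So assume $\xi\le1/2$, which implies the assumption of Section 4.

Applying a grid mechanism to rounded reports preserves DSIC, ex-post IR and revenue. Its true GFT is at least its GFT on the rounded types. We may therefore work under the rounded law.

**Validation.** Condition on a training sample in the training event. Apply (4.1), with $\alpha=\eta$, to three variables for each candidate: $\mathrm{rev}_M^+/r$, $\mathrm{rev}_M^-/r$ and $(f(y)-\mathrm{gft}_M)/r$. The total failure probability is at most $\gamma$.

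Since $\eta<1/6$, (1.1) gives $r/(\eta m)\le36\rho_m$. So after rescaling, each additive term in (4.1) is at most $36\Gamma\rho_m$. It follows that
$$0\le\mathrm{Rev}(M)-R_M\le4\eta\,\mathbb E|\mathrm{rev}_M|+O(\Gamma\rho_m).$$
In particular, the output has nonnegative expected revenue.

All candidates have nonnegative GFT. If $\mathrm{FB}<\xi\iota$, the theorem follows from Lemma 2.3(b) with $\lambda=0$. Assume from now on that $\mathrm{FB}\ge\xi\iota$.

We have $\mathbb E|\mathrm{rev}_M|\le\mathrm{Rev}(M)+2\,\mathrm{Def}(M)$. By (3.2) and Lemma 3.1, every candidate then satisfies
$$\mu\,(\mathrm{Rev}(M)-R_M)\le O(\Gamma^3\eta)(\mathrm{Loss}(M)+\iota).\tag{D.1}$$

**The dual program.** Let $\lambda\in[0,2\mu]$, and let $M'$ be the candidate whose multiplier is $\lambda$ rounded down. Revenues and their estimates are $O(r)$, so rounding the multiplier costs $O(r\Delta)=O(\rho_m)$. For $C_2$ large enough, Lemma 4.2 and (D.1) show that every score mechanism $M$ satisfies
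$$(1-\xi)\mathrm{Loss}(M')-\lambda R_{M'}\le(1+\xi)\mathrm{Loss}(M)-\lambda\mathrm{Rev}(M)+\xi\iota.$$
Choose $M$ to attain $\Phi(\lambda/(1+\xi))$. Then
$$(1-\xi)\mathrm{Loss}(M')-\lambda R_{M'}\le(1+\xi)\Big(\mathrm{FB}-\Phi\big(\tfrac{\lambda}{1+\xi}\big)\Big)+\xi\iota.\tag{D.2}$$

Let $g=\mathrm{FB}-\min_{0\le\lambda\le\mu}\Phi(\lambda)$. Since $\Phi(0)=\mathrm{FB}$, we have $g\ge0$. Algorithm 1 on the grid shows that $g\le\iota$.

For $\lambda\le(1+\xi)\mu$, the right side of (D.2) is at most $(1+\xi)g+\xi\iota$. At $\lambda=(1+\xi)\mu$ it is nonpositive, by (3.2) and $\mathrm{FB}\ge\xi\iota$. The corresponding candidate has $R_{M'}\ge0$, so it keeps the left side nonpositive for all larger $\lambda$. Hence
$$\sup_{\lambda\ge0}\ \min_{M'\text{ candidate}}\big\{(1-\xi)\mathrm{Loss}(M')-\lambda R_{M'}\big\}\le(1+\xi)g+\xi\iota.$$
By linear programming duality, some lottery that is feasible in step 4 has loss at most $((1+\xi)g+\xi\iota)/(1-\xi)\le g+6\xi\iota$.

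**The output.** Maximizing empirical GFT is the same as minimizing empirical loss. Two uses of (4.1) bound the loss of the output by
$$(1+\eta)^2(g+6\xi\iota)+O(\Gamma\rho_m)=g+O(\xi\iota).$$
By Lemma 2.3(b), $\mathrm{FB}-g\ge\mathrm{SB}(D)-2(1+\mu)/m$. Since $1/m\le\rho_m$, the total error is $O(\Gamma^5\rho_m)$. ∎

## E PROOFS FOR SECTION 6

### E.1 Proof of Lemma 6.1

If $q=1$, then $k_q=\iota\ge2$. Let $I$ consist of $\lceil\iota/2\rceil$ edges of a maximum induced matching. The buyers of its other edges, hosted by their partners, satisfy (B).

Now let $q\ge2$ and $k=\lceil k_q/2\rceil$. After swapping sides if necessary, there are $k$ disjoint $q$-leaf stars centered at sellers. Take an induced matching $I_0$ with $k$ edges. The set $U_0$ of leaves outside $I_0$ has between $kq/2$ and $kq$ members.

Assign as many members of $U_0$ as possible to adjacent sellers of $I_0$, with at most $q$ per seller. If at least $kq/4$ are assigned, they satisfy (A) with $I=I_0$.

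Otherwise, max-flow min-cut gives a set $U_1\subseteq U_0$ and a set $T$ of sellers of $I_0$ with $|U_1|+q|T|<kq/4$. Together they cover all edges between $U_0$ and the sellers of $I_0$. Let $U=U_0\setminus U_1$, hosted by the original centers. Let $I$ be the edges of $I_0$ that avoid $T$. Then (B) holds, with $|U|\ge kq/4$ and $|I|\ge3k/4$. ∎

### E.2 Proof of Lemma 6.2

Only two kinds of edges can have positive weight:

- an anchor with types $(5,0)$, whose virtual GFT is $5$;
- an edge from a rare buyer of positive value to a seller of cost $o$, whose virtual GFT lies in $[-3,5]$.

Let $N^+$ be a maximum-weight matching that uses only positive edges, with ties broken by a fixed order. It contains every $(5,0)$ anchor whose seller is not matched to a rare buyer. Let $N^-$ add to $N^+$ every anchor with types $(1,0)$ or $(5,4)$ whose seller is unmatched. The added edges have weight $0$ and virtual GFT $-3$.

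Both rules maximize weight at every profile. A rare buyer with value $0$ is never matched, and on all other types each agent's weight is strictly increasing in her value or cost. So both rules are monotone.

Without rare buyers, their expected virtual GFTs would be $5|I|/4$ and $-|I|/4$. Each trade with a rare buyer displaces at most one anchor trade, so it changes virtual GFT by at most $8$. The expected change is at most
$$8\cdot3p|U|\le48|I|/200<|I|/4.$$
Thus $N^+$ has positive and $N^-$ has negative expected virtual GFT, and some mixture has zero. That mixture can be implemented with zero expected revenue, and it satisfies $\frac34\mathrm{GFT}=\mathbb EW^*$. Together with (6.1), this proves the lemma. ∎

### E.3 Proof of Theorem 6.3

Choose $q$ attaining $\rho_m$, reading $\min\{1,\sqrt{q/m}\}$ as $1$ when $m=0$. If $\iota=1$, a graph with at least two edges contains a two-leaf star, so we may take $q\ge2$. Hence Lemma 6.1 applies. Set $\delta=c_1\min\{1,\sqrt{q/m}\}$ for a small constant $c_1$.

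**Hosts are often available.** For $i\in U$, let $\mathcal E_i$ be the following event: the host of $i$ has cost $o$, and $N^+$ leaves this host unmatched when $v_i$ is replaced by $0$. Neither this event nor its probability depends on $v_i$ or $\zeta_i$.

With probability at least $1/4$, the host has cost $o$ and lies on no anchor of positive weight. Therefore
$$\Pr[\mathcal E_i]\ge\tfrac14-3p-\Pr[N^+\text{ matches the host of }i\text{ to a rare buyer}].$$
Each seller hosts at most $q$ buyers, so the last probabilities sum to at most $q\cdot3p|U|$. It follows that
$$Q_\zeta:=\sum_{i\in U}\Pr[\mathcal E_i]\ge\big(\tfrac14-\tfrac6{200}\big)|U|\ge|U|/5.$$

**Mistakes add up.** Say that a matching *mishandles* $i$ if $v_i=o+1$, the event $\mathcal E_i$ holds, and $i$ is either matched with $\zeta_i=-1$ or unmatched with $\zeta_i=+1$. We claim that its weight is at most $W^*$ minus $\delta$ times the number of mishandled buyers.

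Delete the edges of the mishandled buyers with $\zeta_i=-1$. Each deletion gains at least $\delta$, because every neighbor of a rare buyer has weight at least $o$. The remaining matching avoids the set $U'$ of mishandled buyers with $\zeta_i=+1$.

Let $W(T)$ be the maximum weight of a matching that uses only buyers in $T$. This function is submodular (Shapley, 1962). For $i\in U'$, the event $\mathcal E_i$ gives $W(B)-W(B\setminus\{i\})\ge\delta$. Submodularity then gives $W(B)-W(B\setminus U')\ge\delta|U'|$, which proves the claim.

Let $\mathrm{err}_i$ be the probability that a mechanism mishandles $i$, conditional on $\mathcal E_i$ and $v_i=o+1$. If the mechanism is BIC and interim IR and achieves error $\varepsilon$, then (6.1) and Lemma 6.2 give
$$p\delta\sum_i\Pr[\mathcal E_i]\,\mathrm{err}_i\le\mathbb E[W^*-W_M]\le\tfrac34\varepsilon.\tag{E.1}$$

**Testing.** We finish with Assouad's argument (Tsybakov, 2009). Fix all signs except $\zeta_i$. For a fixed mechanism, the values of $\mathrm{err}_i$ under the two signs sum to one.

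The two laws of $v_i$ differ by moving mass $2p\delta$ between two points that each have probability at least $p/2$. Their KL divergence is therefore $O(p\delta^2)$. Since $mp\delta^2\le c_1^2$, Pinsker's inequality bounds the total variation distance between the two sample laws by $1/10$, for $c_1$ small. The learner's expected $\mathrm{err}_i$, averaged over the two signs, is thus at least $9/20$.

Suppose the learner succeeds with probability at least $2/3$ on every $D_\zeta$, and average over uniform $\zeta$. Use (E.1) when it succeeds and $\mathrm{err}_i\le1$ when it fails:
$$\tfrac9{20}\,\mathbb E_\zeta Q_\zeta\le\tfrac13\,\mathbb E_\zeta Q_\zeta+\frac{3\varepsilon}{4p\delta}.$$
Hence $\varepsilon=\Omega(p\delta|U|)=\Omega(\delta k_q)=\Omega(\rho_m)$. Rescaling from $h=10$ completes the proof. ∎
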